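# EXACT LOCALITY AND LINEAR EXPECTED TIME FOR THE RANDOMLY PERTURBED STOCHASTIC TRANSPORTATION PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The transportation problem with stochastic demands has an optimal solution on a forest, and each tree of that forest can be solved separately. We prove that after a random perturbation of the data the problem becomes local. We assume bounded supplies, penalties and demand densities, independent costs whose hazard rates have a bounded sum at each node, and independent shifts of the mean demands with slowly varying densities, such as those of Laplace or Student. The network is arbitrary and the perturbation may be small. Then the number of destinations in a tree of the optimal forest has an exponential tail. Except with probability exponentially small in $r$, the optimal shipments to a destination are determined exactly by the data within distance $r$, whatever the rest of the network may be. If the destinations have bounded degree, a forest iteration finds the exact optimum in linear expected time, where a one-dimensional monotone equation with $s$ terms counts as $s$ operations. An example shows that our radius is optimal up to a logarithmic factor.

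Key words: stochastic transportation problem; rooted forest; smoothed analysis; decay of correlation; linear time.

## 1. Introduction

In the stochastic transportation problem, shipments must be chosen before the demands are observed [5] [15]. Qi [10] showed that the problem has an optimal solution on a forest, and that each tree requires at most one monotone equation in one unknown. His forest iteration method is finite. He also observed that the error of the final solution depends only on the data of the optimal forest. The value of this decomposition turns on two questions that [10] does not settle. How large are the trees? How much of the network must be examined to find one of them?

Later algorithms treat the network as a whole. Végh [14] solves a class of separable convex flow problems exactly with a strongly polynomial, but superlinear, number of operations and oracle calls. Chen et al. [4] solve convex flow problems to high accuracy in almost linear time. A forest method has recently been developed for the related problem of unbalanced optimal transport [1]. For linear costs, Brunsch et al. [3] used smoothed analysis [13] to obtain a polynomial expected running time for successive shortest paths.

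Locality has been established in other settings. Rebeschini and Tatikonda [11] treat smooth, strongly convex arc costs on expanders. Shin, Anitescu and Zavala [12] treat small changes of the data under regularity conditions that must hold uniformly in the size of the network. Gamarnik, Goldberg and Weber [7] treat random decision networks with weak interactions. For maximum weight matching with exponential weights, Lam and Sen [8] prove exponential decay of correlation on locally tree-like graphs of bounded degree, and polynomial decay on graphs of degree at most three; see also [17]. These results do not cover our problem, in which the arc costs are linear, the demand distributions are general and the network is arbitrary.

In this paper we answer both questions for randomly perturbed data. The hypotheses are given in Assumption 2.1. They involve constants $K$, $H$, $Q$ that need not grow with the numbers $m$ of sources and $n$ of destinations. We prove the following.

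1. The tree containing a given node has $t$ or more destinations with probability at most $10e^{-t/(16K^2)}$.
2. With probability at least $1-16K^2(1+2HQ)e^{-r/(2K)}$, the optimal shipments to a given destination are **exactly the same for every possible network and data** beyond graph distance $2r$. This can be verified from the data within that distance.
3. If every destination has at most $\Delta$ arcs, the exact optimum is found in $O(m+\Delta n(1+HQK^8))$ expected operations. One of Qi's equations with $s$ terms counts as $s$ operations.

The constant $K$ is not required to be small, and the first two statements need no bound on degrees or on the growth of the network.

The proofs rest on a formula for the distribution of the optimal forest after each tree has been given a suitable random root. The formula resembles the rooted spanning forest measures generated by Wilson's algorithm [2] [16]. We use it for a local modification argument of the "finite energy" type familiar from percolation [9]. We also borrow from [3] the device of revealing one cost last. Bracketing a solution between two truncated problems is standard in work on decay of correlation [8].

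In Section 2, we state the problem and the assumptions. In Section 3, we find the distribution of the rooted optimal forest. In Section 4, we prove the cutting inequality, and in Section 5 we use it to bound the trees. In Section 6, we count the connections caused by a change of prices. Section 7 proves locality, Section 8 gives the algorithm, and Section 9 gives a lower bound example.

## 2. The Perturbed Problem and Its Optimal Solutions

Let $I$ be a set of $m$ sources, $J$ a set of $n$ destinations, and $E\subset I\times J$ the set of available cells, which we call arcs. The problem is

$$
\begin{aligned}
\min\quad&\sum_{e\in E}c_ex_e+\sum_{j\in J}\phi_j(w_j-b_j)\\
\text{s.t.}\quad&x_{i0}+\sum_jx_{ij}=a_i\ \ (i\in I),\qquad \sum_ix_{ij}=w_j\ \ (j\in J),\qquad x\ge0 .
\end{aligned}\tag{2.1}
$$

Here $a_i>0$ is a supply and $x_{i0}$ is the shipment to the dummy node. The demand at $j$ is $b_j+\xi_j$, where $\xi_j$ has finite mean and a continuous distribution function $F_j$. With unit costs $q_j^+,q_j^-\ge0$ of excess and shortage,

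$$\phi_j(y)=\int\big[q_j^+(y-\xi)^++q_j^-(\xi-y)^+\big]\,dF_j(\xi).$$

We write $\psi_j=-\phi_j'=q_j^--(q_j^++q_j^-)F_j$. This function is nonincreasing.

The data $(c,b)$ are drawn at random and are known when (2.1) is solved. Probabilities and expectations below never refer to $\xi$.

**Assumption 2.1** There are positive constants $A,L,Q,H,R$ with the following properties.

(a) $a_i\le A$, $q_j^-\le Q$, and each $\psi_j$ is $L$-Lipschitz.

(b) The costs are positive and independent. Each $c_e$ has a density $p_e$ with $p_e(t)\le h_e\Pr(c_e>t)$ for $t\le Q$. At each node, the numbers $h_e$ of the incident arcs sum to at most $H$.

(c) The shifts $b_j$ are independent of each other and of the costs. They have densities $g_j$ with $g_j(s)\le Rg_j(t)$ whenever $|s-t|\le A$. □

This assumption is in force throughout. We put

$$\kappa=ALHR^2,\qquad K=1+\kappa. \tag{2.2}$$

**Remark 2.2** Start from any instance satisfying (a), with nonnegative costs and all degrees at most $\Delta$. Add to each cost an exponential variable of mean $\sigma$. Add to each mean demand $\tau$ times a Student variable with $\nu\ge1$ degrees of freedom. Then we may take $H=\Delta/\sigma$ and $R=(1+A/\tau)^{\nu+1}$, so $K$ is polynomial in $1/\sigma$ and $1/\tau$. Laplace shifts of scale $\tau$ give $R=e^{A/\tau}$. Gaussian shifts do not satisfy (c), although the demands $\xi_j$ may be Gaussian. □

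A feasible $x$ is optimal if and only if there are *prices* $v_k$, $k\in I\cup J$, such that

$$
\begin{aligned}
&v_j=\psi_j(w_j-b_j),\\
&v_i\ge0,\ \text{ with equality if }x_{i0}>0,\\
&v_j-v_i\le c_{ij},\ \text{ with equality if }x_{ij}>0 .
\end{aligned}\tag{2.3}
$$

The *slack* of an arc is $c_{ij}-v_j+v_i$. The arc is *tight* if its slack is zero. For a set $S$ of nodes, $a(S)$ is the total supply of its sources and $w(S)$ is the total received by its destinations.

**Theorem 2.3 (Comparison)** Let $(x,v)$ and $(\bar x,\bar v)$ be optimal for two problems. Let $B$ be a set of nodes on which they have the same arcs, costs, supplies and shifts, and on which $\psi_j\le\bar\psi_j+\delta$, where $\delta\ge0$. Suppose that $x$ ships nothing from $B$ to a destination outside $B$, and that $\bar x$ ships nothing into $B$ from outside. Then $v\le\bar v+\delta$ on $B$.

**Proof** Let $S=\{k\in B: v_k>\bar v_k+\delta\}$. A source $i\in S$ has $v_i>0$, so $x_{i0}=0$. If $x_{ij}>0$, then $j\in B$ and $v_j=v_i+c_{ij}>\bar v_j+\delta$. Thus $x$ ships all of $a_i$ into $S$.

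A destination $j\in S$ has $w_j<\bar w_j$, because $\psi_j$ is nonincreasing. If $\bar x_{ij}>0$, then $i\in B$ and $v_i\ge v_j-c_{ij}>\bar v_i+\delta$. Thus $\bar x$ supplies $j$ only from $S$.

If $S$ is nonempty, it therefore contains a destination, and $a(S)\le w(S)<\bar w(S)\le a(S)$. This is impossible. □

In particular, the prices of a problem are unique.

Given $Z\subset J$ and a *toll* $\theta\in[0,Q]$, let $P(\theta)$ be the problem in which $\psi_j$ is replaced by $\psi_j-\theta$ for $j\in Z$. By Theorem 2.3, its prices $v_k(\theta)$ are nonincreasing and 1-Lipschitz in $\theta$. In $P(Q)$ nothing is shipped to $Z$, since the prices there are nonpositive.

Sections 3 to 6 use only that each $\psi_j$ is nonincreasing, $L$-Lipschitz and at most $Q$. Their results therefore apply to every fixed subnetwork and every fixed toll.

## 3. Rooted Forests and Their Distribution

**Definition 3.1** A *forest* $f$ consists of a set of arcs without cycles and a set of *grounded* sources. Its *trees* are its components on $I\cup J$, including isolated nodes. Each tree must have either exactly one grounded source, or no grounded source and at least one destination.

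A *rooted forest* $\omega$ is a forest with a root in each tree. The root is the grounded source if there is one, and is any destination of the tree otherwise. □

Let $X_f$ be the set of feasible $x$ with $x_e=0$ for $e\notin f$ and $x_{i0}=0$ for ungrounded $i$. We say that $f$ *carries* these points. Some optimal solution is carried by a forest [10, Theorem 2.1]: fix an optimal $w$ and take an optimal vertex of the remaining transportation problem.

The set $X_f$ is a product of simplices, one for each source. We give it Lebesgue measure after dropping one coordinate from each simplex. The choice of coordinate does not affect this measure.

Let $y\in\mathbb R^J$, and suppose that each $\psi_j$ is differentiable at $y_j$. Put $\lambda_j=-\psi_j'(y_j)\in[0,L]$ and

$$\pi(\omega,y)=\prod_{j\in J\text{ not a root of }\omega}\lambda_j,\qquad \Pi(f,y)=\sum_{\omega\text{ a rooting of }f}\pi(\omega,y).$$

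**Definition 3.2** A problem is *regular* if it has an optimal $x$, carried by a forest $f$, with the following properties.

- The shipments on the arcs of $f$ and the dummy shipments of grounded sources are positive.
- All other arcs have positive slack, and all ungrounded sources have positive price.
- At $y=w-b$ the derivatives $\lambda_j$ exist, and $\Pi(f,y)>0$.

We call $f$ the *optimal forest*. The *rooted optimal forest* is obtained by choosing a rooting $\omega$ of $f$ with probability $\pi(\omega,y)/\Pi(f,y)$. □

We shall use the area formula [6, Section 3.3]. If $\Phi:\mathbb R^N\to\mathbb R^N$ is Lipschitz and $\Gamma\ge0$ is measurable, then

$$\int\Gamma(u)\,|\det D\Phi(u)|\,du=\int\sum_{u\in\Phi^{-1}(z)}\Gamma(u)\,dz .$$

Such a map also takes null sets to null sets.

**Theorem 3.3** A regular problem has a unique optimal solution, and (2.1) is almost surely regular. For a rooting $\omega$ of a forest $f$, the probability that $\omega$ is the rooted optimal forest is

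$$\Pr(\omega)=\int\pi(\omega,y)\,V(f,y)\prod_{e\in f}p_e(t_e)\prod_{e\notin f}\Pr(c_e>t_e)\;dy\prod_{i\text{ ungrounded}}dv_i. \tag{3.1}$$

Here $y$ ranges over $\mathbb R^J$, the ungrounded $v_i$ range over $(0,\infty)$, the grounded $v_i$ are zero, and

$$t_{ij}=\psi_j(y_j)-v_i,\qquad V(f,y)=\int_{X_f}\prod_jg_j(w_j(x)-y_j)\,dx .$$

**Proof** Suppose that a regular problem has a second optimal solution $\bar x$. It has the same prices, so it is carried by $f$. Shipments on a forest are determined by $w$, so $\bar w_j\ne w_j$ for some $j$. At any such $j$, the function $\psi_j$ is constant on an interval ending at $y_j$, and $\lambda_j=0$. In an ungrounded tree the total received is fixed, so such destinations occur at least twice if they occur at all. For either kind of tree we obtain $\Pi(f,y)=0$, a contradiction.

Now fix a forest $f$. Consider tuples consisting of $y\in\mathbb R^J$, prices $v_i\ge0$ of the ungrounded sources, costs $c_e\ge t_e$ for $e\notin f$, and $x\in X_f$. A tuple has $n+|E|$ coordinates. Define a Lipschitz map $\Phi_f$ from tuples to data $(c,b)$ by setting

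$$c_e=t_e\quad(e\in f),\qquad b_j=w_j(x)-y_j\quad(j\in J).$$

By (2.3), the preimages of $(c,b)$ correspond to its optimal solutions carried by $f$.

We claim that $|\det D\Phi_f|=\Pi(f,y)$ wherever the $\lambda_j$ exist. The costs outside $f$ are mapped identically, and the rest of the map splits over the trees. Fix a tree $T$ and a permissible root $k_0$. We make two changes of coordinates.

- Replace the costs on $T$ by their signed sums along the paths from $k_0$. These sums equal $v_k-v_{k_0}$, $k\ne k_0$, where $v_j=\psi_j(y_j)$.
- Replace the shipment coordinates on $T$ by the totals $w_j$, $j\ne k_0$. Each shipment is a signed sum of totals and supplies on the side away from $k_0$.

Both changes and their inverses have integer matrices, so their determinants are $\pm1$.

If $T$ is grounded, the map becomes $(y_j,v_i,w_j)\mapsto(\psi_j(y_j),v_i,w_j-y_j)$. Its determinant is $\pm\prod_{j\in T}\lambda_j$.

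If $T$ is ungrounded, we also replace $b_{k_0}$ by $\sum_{j\in T}b_j=a(T)-\sum_{j\in T}y_j$. The matrix is then block triangular. Apart from identity blocks, it contains only the derivative of

$$y\mapsto\Big(\big(\psi_j(y_j)-\psi_{k_0}(y_{k_0})\big)_{j\ne k_0},\ -\sum_{j\in T}y_j\Big),$$

whose determinant is $\pm\sum_{j\in T}\prod_{l\in T\cap J,\,l\ne j}\lambda_l$. Multiplying over the trees proves the claim.

The tuples at which a defining inequality is an equality, or some $\lambda_j$ does not exist, form a null set and have a null image. The tuples with $\Pi=0$ have a null image by the area formula. Every $(c,b)$ has a preimage under some $\Phi_f$. Hence almost every $(c,b)$ is regular and, by uniqueness, has exactly one preimage among all the forests.

The area formula now shows that the tuple has density $\Pi(f,y)\prod_ep_e(c_e)\prod_jg_j(b_j)$. Multiply by $\pi(\omega,y)/\Pi(f,y)$, and integrate over $x$ and the costs outside $f$. This gives (3.1). □

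The roots also describe how prices respond to a toll. For a regular problem, let $\zeta_k$ be the probability, given the data, that the root of the tree of $k$ belongs to $Z$.

**Theorem 3.4** If $0<\theta<Q$ and $P(\theta)$ is regular, then $v_k'(\theta)=-\zeta_k$ for every node $k$.

**Proof** As $\bar\theta\to\theta$, optimal solutions of $P(\bar\theta)$ converge to that of $P(\theta)$, by compactness and uniqueness. The prices converge too. For $\bar\theta$ near $\theta$ the solutions therefore have the same support, and all prices in a tree $T$ change by a common amount $\delta$.

If $T$ is grounded, then $\delta=0$. Otherwise, for each destination $j\in T$,

$$\delta+(\bar\theta-\theta)1_Z(j)=-\tilde\lambda_j(\bar y_j-y_j),$$

where $\tilde\lambda_j\to\lambda_j$. Multiply by the product of the $\tilde\lambda_l$ over the other destinations of $T$, and sum over $j$. The right sides cancel, since $\sum_{j\in T}(\bar y_j-y_j)=0$. Dividing by $\bar\theta-\theta$ and passing to the limit gives the result. □

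## 4. Cutting

**Theorem 4.1 (Cutting)** Let $e$ be an arc of a rooted forest $\omega$. Let $j$ be any destination in the part that $e$ separates from its root. Form $\omega'$ by deleting $e$ and making $j$ the root of that part. Then

$$\Pr(\omega)\le ALR^2h_e\Pr(\omega'). \tag{4.1}$$

**Proof** Let $f,f'$ be the underlying forests. They have the same grounded sources, so we may compare the integrands of (3.1). Since $t_e\le Q$, we have $p_e(t_e)\le h_e\Pr(c_e>t_e)$. Also $\pi(\omega,y)=\lambda_j\pi(\omega',y)\le L\pi(\omega',y)$. It remains to prove that

$$V(f,y)\le AR^2V(f',y).$$

The source $i$ of $e$ has another shipment variable $x_{e'}$ in $f$. Indeed, if $i$ lies in the separated part, it has an arc toward $j$. If it lies in the other part, it has an arc toward the root or is grounded. In the last case we take its dummy shipment.

Drop the coordinate $x_{e'}$ from the simplex of $i$. Each $x\in X_f$ arises from a unique $x'\in X_{f'}$ by moving an amount $s\in[0,x'_{e'}]\subset[0,A]$ from $e'$ to $e$, and $dx=dx'\,ds$. This move changes at most two of the totals, each by at most $A$. By Assumption 2.1(c), the integrand of $V$ at $x$ is at most $R^2$ times its value at $x'$. Integration over $s$ and $x'$ completes the proof. □

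**Remark 4.2** Call a probability distribution on rooted forests *admissible* if it satisfies (4.1). Suppose we condition on the entire rooted tree containing a given node. The distribution on the remaining nodes is again admissible, because cutting there does not alter the given tree. □

## 5. The Size of the Trees

In this section the distribution may be any admissible one. For a node $k$, let $T(k)$ be its tree and $M(k)$ the number of destinations in $T(k)$. Let $d(k)$ be the number of destinations on the path from $k$ to its root, endpoints included.

A *stem* $S$ is a rooted subtree of the network, and $|S|$ is its number of nodes. We say that $\omega$ *contains* $S$ if it contains the arcs of $S$ and has the root of $S$ as a root.

Put $\beta=1-1/K$ and $\alpha=1/(2K)$. Let $Y,Y_0,Y_1,\dots$ be independent, with $\Pr(Y\ge s)=\beta^s$ for $s=0,1,\dots$, and the same distribution for each $Y_l$. Since $\beta\le(1-\alpha)^2$ and $e^\alpha\le1/(1-\alpha)$, we have $\beta e^\alpha\le1-\alpha$. Hence

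$$\mathbb Ee^{\alpha Y}=\frac{1-\beta}{1-\beta e^\alpha}\le2,\qquad \mathbb E(1+Y)e^{\alpha Y}=\frac{1-\beta}{(1-\beta e^\alpha)^2}\le4K. \tag{5.1}$$

**Theorem 5.1**

(a) $\Pr(d(k)>s)\le\beta^s$ for $s=0,1,\dots$.

(b) Condition on containing a stem $S$. For a destination $j$ in the tree of $S$, let $s(j)$ be the number of destinations outside $S$ on its path to the root. Then, for every nondecreasing $\Psi\ge0$,

$$\mathbb E\Big[\sum_j\Psi(s(j))\ \Big|\ S\Big]\le K|S|\,\mathbb E\Psi(Y). \tag{5.2}$$

**Proof** (a) Let $s\ge1$, and suppose that $d(k)>s$. Let $j$ be the $s$-th destination on the path from $k$. Cut the next arc $e$ of the path and make $j$ a root. The resulting forest has $d(k)=s$. It determines $j$, and together with the arc $e$ at $j$ it determines the original forest. Summing (4.1) gives $\Pr(d(k)>s)\le\kappa\Pr(d(k)=s)$. Equivalently, $\Pr(d(k)>s)\le\beta\Pr(d(k)>s-1)$.

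(b) Fix $k\in S$. Consider the pairs $(\omega,j)$ in which $\omega$ contains $S$, and $j\notin S$ is a destination whose path to the root first meets $S$ at $k$. Cut the arc $e$ by which this path reaches $k$, and make $j$ a root. The resulting $\omega'$ still contains $S$. Moreover $(\omega',e)$ determines $(\omega,j)$, because $j$ is the root of the tree at the other end of $e$. Summing (4.1) gives

$$\mathbb E[\text{number of such destinations }j\mid S]\le\kappa. \tag{5.3}$$

Let $N_s$ be the conditional expected number of destinations with $s(j)\ge s$. By (5.3), $N_1\le\kappa|S|$, and so $N_0\le K|S|$.

For $s\ge1$, the path of a destination with $s(j)>s$ passes through exactly one destination $j'$ with $s(j')=s$. Condition further on the path of $j'$. Apply (5.3) to the stem formed by $S$ and this path, with $k=j'$. Summing over $j'$ and its possible paths gives $N_{s+1}\le\kappa(N_s-N_{s+1})$.

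Therefore $N_s\le K|S|\beta^s$ for all $s\ge0$. Summation by parts gives (5.2). □

For destinations $o$ and $j$, let $\operatorname{dist}(o,j)$ be half their graph distance in the network.

**Theorem 5.2** For every node $k$, integer $l\ge0$ and $t\ge0$,

$$\mathbb EM(k)^l\le5\,l!\,(8K^2)^l,\qquad \Pr(M(k)\ge t)\le10e^{-t/(16K^2)}. \tag{5.4}$$

For every destination $o$,

$$\mathbb E\sum_{j\in T(o)\cap J}e^{\alpha\operatorname{dist}(o,j)}\le16K^2. \tag{5.5}$$

**Proof** Let $M$ be the number of destinations in the tree containing a stem $S$. We claim that

$$\mathbb E[M^l\mid S]\le K^l\,\mathbb E(|S|+2Y_1+\dots+2Y_l)^l.$$

This is clear for $l=0$. For $l\ge1$, write $M^l$ as the sum of $M^{l-1}$ over the destinations $j$ of the tree, and condition on the path of $j$. Adding this path to $S$ gives a stem with at most $|S|+2s(j)$ nodes. By induction and (5.2),

$$\mathbb E[M^l\mid S]\le K|S|\cdot K^{l-1}\,\mathbb E(|S|+2Y_1+\dots+2Y_l)^{l-1},$$

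which implies the claim.

Take for $S$ the path from $k$ to its root. Then $|S|\le2d(k)+1$, which is stochastically at most $3+2Y_0$ by Theorem 5.1(a). Using $u^l\le l!\,\alpha^{-l}e^{\alpha u}$ and (5.1), we get

$$\mathbb EM(k)^l\le(2K)^l\,\mathbb E\big(\tfrac32+Y_0+\dots+Y_l\big)^l\le(4K^2)^l\,l!\,e^{3/4}\,2^{l+1}\le5\,l!\,(8K^2)^l.$$

Thus $\mathbb Ee^{M(k)/(16K^2)}\le10$, and (5.4) follows.

For $k=o$ we have $|S|\le2d(o)$ and $\operatorname{dist}(o,j)\le d(o)-1+s(j)$. By Theorem 5.1 and (5.1), the left side of (5.5) is at most

$$4K\,\mathbb E\,d(o)e^{\alpha(d(o)-1)}\le4K\,\mathbb E(1+Y)e^{\alpha Y}\le16K^2.\qquad\square$$

Small trees alone do not give locality. A distant change could travel through a chain of trees that become connected one after another. We count such connections next.

## 6. Connecting

Fix $Z\subset J$. For an arc $e=(i,j)$, let $P(\theta)-e$ be the problem with $e$ deleted, and let $t_e(\theta)$ be the value of $v_j-v_i$ in that problem.

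**Definition 6.1** A pair $(e,\theta)$ with $0\le\theta\le Q$ is a *contact* if $t_e(\theta)=c_e$. □

Suppose that $P(\theta)$ has an optimal solution in which $e$ is tight and $x_e=0$. By (2.3), this solution and its prices are also optimal for $P(\theta)-e$. Hence $(e,\theta)$ is a contact.

**Theorem 6.2 (Connecting)** Almost surely, $P(\theta)-e$ is regular at every contact. Let $f(e,\theta)$ be its optimal forest, and let $f(\theta)$ be that of $P(\theta)$. For every function $\Gamma\ge0$ of an arc and a forest,

$$\mathbb E\sum_{\text{contacts}}\Gamma(e,f(e,\theta))\le\int_0^Q\mathbb E\sum_{e=(i,j)\notin f(\theta)}h_e\,\Gamma(e,f(\theta))\,|\zeta_i-\zeta_j|\;d\theta, \tag{6.1}$$

where $\zeta$ refers to $P(\theta)$.

**Proof** Fix $e$ and condition on all data except $c_e$. By Theorem 3.3 and Fubini's theorem, almost surely the tolls at which $P(\theta)-e$ is not regular form a null set. The function $t_e$ is Lipschitz, so the image of this set is null. The cost $c_e$ almost surely avoids that image. This proves the first assertion.

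By the one-dimensional area formula, the conditional expectation of the contribution of $e$ is

$$\int_0^Qp_e(t_e(\theta))\,|t_e'(\theta)|\,\Gamma(e,f(e,\theta))\,d\theta.$$

Since $t_e(\theta)\le Q$, the density is at most $h_e\Pr(c_e>t_e(\theta))$. By Theorem 3.4, for almost every $\theta$ we have $|t_e'(\theta)|=|\zeta_i-\zeta_j|$, computed in $P(\theta)-e$. If that problem is regular and $c_e>t_e(\theta)$, then $P(\theta)$ is regular with the same solution, forest and $\zeta$. Taking expectations and summing over $e$ gives (6.1). □

Taking $\Gamma=1$ shows that there are almost surely finitely many contacts.

## 7. Exact Locality

Fix a destination $o$ and an integer $r\ge1$. Let $B$ be the subnetwork induced by the nodes within graph distance $2r$ of $o$. Let $Z$ be the set of destinations at graph distance exactly $2r$. In this section, $P(\theta)$ is the problem on $B$ with toll $\theta$ on $Z$.

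An *extension* is any finite problem of the form (2.1) obtained from $P(0)$ by adding nodes and arcs, where the new arcs meet $B$ only in $Z$. The original problem is one extension. The new data need not satisfy Assumption 2.1, and they may be chosen after the data in $B$ have been seen.

**Definition 7.1** The destination $o$ is *settled at radius $r$* if $P(0)$ is regular, the tree $T$ of $o$ in its optimal forest avoids $Z$, and

$$v_j(0)-v_i(Q)<c_{ij}\quad\text{for every arc with }j\in T,\ i\notin T. \tag{7.1}$$

This condition involves only the two local problems $P(0)$ and $P(Q)$. □

**Theorem 7.2 (Locality Theorem)** Under Assumption 2.1,

$$\Pr(o\text{ is not settled at radius }r)\le16K^2(1+2HQ)\,e^{-r/(2K)}. \tag{7.2}$$

If $o$ is settled, then every optimal solution of every extension has the same prices on $T$, and the same shipments on all arcs meeting $T$, as the optimal solution of $P(0)$.

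**Proof** We divide the proof into three parts.

*A. A condition under which $T$ is unchanged.* Suppose that $P(0)$ is regular, with solution $x(0)$, and that $T$ avoids $Z$. Let $(\bar x,\bar v)$ be optimal either for an extension or for some $P(\theta)$. Assume that

$$v_j(0)-\bar v_i<c_{ij}\quad\text{for every arc with }j\in T,\ i\notin T. \tag{7.3}$$

No source of $B$ has an arc leaving $B$, so Theorem 2.3 gives $\bar v\le v(0)$ on $B$. By (7.3), $\bar x$ then ships nothing into $T$ from outside. Also $x(0)$ ships nothing from $T$ to a destination outside $T$. Theorem 2.3, applied on $T$, gives $v(0)\le\bar v$ there. Thus the prices agree on $T$.

If $i\in T$ and $(i,j)$ is not an arc of $T$, then $\bar v_j-\bar v_i\le v_j(0)-v_i(0)<c_{ij}$, so $\bar x_{ij}=0$. Consequently, $\bar x$ on $T$ together with $x(0)$ elsewhere satisfies (2.3) for $P(0)$. By uniqueness, $\bar x=x(0)$ on all arcs meeting $T$.

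*B. Extensions.* In $P(Q)$ nothing is shipped to $Z$. In an extension, every arc of a destination in $B\setminus Z$ lies in $B\setminus Z$. Theorem 2.3 therefore gives $v(Q)\le\bar v$ on $B\setminus Z$. Hence (7.1) implies (7.3), and part A proves the second assertion.

*C. The probability.* By (5.5), the tree $T$ meets $Z$ with probability at most $16K^2e^{-\alpha r}$.

Suppose that $P(0)$ is regular and $T$ avoids $Z$, but (7.1) fails. Let $\theta^*$ be the least toll at which an arc $e=(i,j)$, with $j\in T$ and $i\notin T$, satisfies $v_j(0)-v_i(\theta^*)=c_e$. By regularity, $\theta^*>0$.

Part A applies to $P(\theta)$ for all $\theta<\theta^*$. Taking a limit, we obtain an optimal solution of $P(\theta^*)$ with the original prices on $T$ and the original shipments on all arcs meeting $T$. Thus $(e,\theta^*)$ is a contact, and almost surely $T$ is a tree of $f(e,\theta^*)$.

Let $\Gamma(e,f)$ indicate that the tree of $o$ contains $j$, does not contain $i$, and avoids $Z$. It suffices to bound the right side of (6.1) for this function. When $\Gamma=1$, we have $\zeta_j=0$. Therefore

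$$\mathbb E\big[\Gamma\,|\zeta_i-\zeta_j|\big]=\Pr(\Gamma=1\text{ and the root of }T(i)\text{ is in }Z),$$

where the probability refers to the rooted optimal forest of $P(\theta)$.

If the root of $T(i)$ is in $Z$, then $d(i)\ge s$, where $s=r-\operatorname{dist}(o,j)\ge1$. Condition on the rooted tree of $o$. By Remark 4.2 and Theorem 5.1(a), this event has conditional probability at most $\beta^{s-1}\le2e^{-\alpha s}$. The integrand of (6.1) is thus at most

$$2He^{-\alpha r}\,\mathbb E\sum_{j\in T(o)\cap J}e^{\alpha\operatorname{dist}(o,j)}\le32HK^2e^{-\alpha r}.$$

Integrating over $\theta$, and adding the probability that $T$ meets $Z$, gives (7.2). □

**Remark 7.3** If $r\ge2K\ln(16K^2(1+2HQ)n/\varepsilon)$, then all destinations are settled with probability at least $1-\varepsilon$. The exact optimum can then be computed and certified after $O(r)$ rounds in which neighboring nodes exchange what they know.

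On a countable, locally finite network satisfying Assumption 2.1, every destination is almost surely settled at some radius. Along any increasing sequence of finite induced subnetworks that exhausts the network, each optimal shipment is therefore eventually constant. Its final value does not depend on the sequence. □

## 8. A Forest Iteration with Linear Expected Time

A neighborhood of logarithmic radius may contain the whole network, so Theorem 7.2 does not by itself give a fast sequential algorithm. We obtain one by opening the destinations one at a time and working only on the tree of the newest.

Put

$$W_j(p)=\inf\{w:\psi_j(w-b_j)\le p\}\in[-\infty,\infty].$$

This is a quantile of the demand. It is nonincreasing and right continuous in $p$, and equals $-\infty$ for $p\ge Q$. For a subtree $D$, the *equation of $D$* asks for the least $t\ge0$ such that

$$\sum_{j\in D\cap J}W_j(v_j+t)\le a(D). \tag{8.1}$$

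This is equation (4.7) of [10], written so as to allow jumps. We charge $s$ operations for an equation with $s$ terms. We charge one for an arithmetic operation, a comparison, or an evaluation of $\psi_j$, $W_j$ or a left limit of $W_j$.

The algorithm keeps prices, shipments, and a forest of tight arcs that carries the shipments. Grounded sources have price zero. While a destination $z$ is being opened, its current toll is

$$\theta=\psi_z(w_z-b_z)-v_z.$$

Let $T$ be the tree of $z$. For a destination $j\ne z$ of $T$, let $e_j$ be the first arc on the path from $j$ to $z$. Let $D_j$ be the part of $T$ that $e_j$ separates from $z$. If $T$ is ungrounded, then

$$x_{e_j}=w(D_j)-a(D_j). \tag{8.2}$$

A *transfer* from another destination of $T$, or from a grounded source, reduces its total or its dummy shipment. It increases $w_z$ equally by adjusting the path between them. The only arcs that lose flow are the arcs $e_j$ on that path. The toll reaches zero when $w_z$ reaches $W_z(v_z)$.

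**Algorithm 8.1** Start with no destinations and with all sources grounded. For $z=1,\dots,n$, perform the following stage.

Open $z$ with $w_z=v_z=0$. If $\theta\le0$, set $v_z=\psi_z(-b_z)$ and end the stage. Otherwise repeat the applicable step below, and end the stage as soon as $\theta=0$.

1. *$T$ is grounded.* Transfer from the grounded source until its dummy shipment, or some $x_{e_j}$ on the path, is zero. Unground the source or cut that arc, respectively.

2. *$T$ is ungrounded.* Solve the equations of $T$ and of all the $D_j$. Let $t^*$ be the minimum of their solutions and of the slacks of the arcs $(i,j)$ with $j\in T$, $i\notin T$. If $t^*>0$, set $w_j=\lim_{t\uparrow t^*}W_j(v_j+t)$ for the destinations $j\ne z$ of $T$, recompute $w_z$ and the shipments on $T$, and raise all prices on $T$ by $t^*$. Then do one of the following.

   (a) If $t^*$ was one of the slacks, *connect*: add that arc to the forest.

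   (b) Otherwise, transfer from each destination $j\ne z$ in turn, down to $w_j=W_j(v_j)$. As soon as any arc $e_l$ has zero flow, cut it and end the step.

**Theorem 8.2** Suppose that Assumption 2.1 holds and that each destination has at most $\Delta$ arcs, where $\Delta\ge1$. Algorithm 8.1 almost surely terminates with the exact optimal solution. Its expected number of operations is

$$O\big(m+\Delta n(1+HQK^8)\big),$$

with an absolute implied constant.

**Proof** In stage $z$, let $P(\theta)$ be the problem on the destinations $1,\dots,z$, with $Z=\{z\}$. If the stage ends at once, (2.3) holds with no toll. Otherwise we show that the current solution remains optimal for $P(\theta)$, with $0\le\theta\le Q$.

This is true initially. Step 1 preserves it, and so does connecting. The transfers in Step 2(b) take place on intervals where $\psi_j$ is constant, so they preserve it as well.

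Consider the rise of prices in Step 2. For $0<t<t^*$, none of the relevant inequalities (8.1) holds. Each $W_j(v_j+t)$, $j\ne z$, is at most the old $w_j$, and the sums over the $D_j$ are bounded below. Hence these values have finite limits as $t\uparrow t^*$. By continuity, the limits satisfy $\psi_j(w_j-b_j)=v_j+t^*$.

By (8.2), the new $x_{e_j}$ are nonnegative. The other shipments on $T$ do not decrease. Failure of (8.1) for $T$ means that the toll would be positive at each $t\in(0,t^*)$, so the new toll is nonnegative. Only arcs with their destination in $T$ and their source outside lose slack, and none loses more than it had. Finally, $w_z$ and $v_z$ never decrease, so the toll stays at most $Q$. This proves the assertion.

Step 2(b) does end in a cut or in $\theta=0$. If all its transfers were completed, the equation that defined $t^*$ would give $x_{e_j}\le0$ for some $j$, or $w_z\ge W_z(v_z)$.

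Every connection is a contact $(e,\theta)$. By Theorem 6.2, $P(\theta)-e$ is then regular. The current forest has only tight arcs, its grounded sources have price zero, and it carries the optimal solution. It must therefore be $f(e,\theta)$.

No contact is used twice in a stage. Just after the connection, all arcs $e_j$ of the joined tree and any grounded source's dummy shipment have positive flow. All arcs entering that tree have positive slack. The next step thus strictly increases $w_z+v_z$. This quantity never decreases, and its value at a connection is determined by the contact.

Suppose that a connection produces a tree with $s$ destinations. There can be at most $s-1$ cuts and one ungrounding before the next connection or the end of the stage. Each step scans $O(\Delta s)$ arcs and nodes, solves at most $s$ equations with at most $s$ terms each, and makes at most $s$ transfers. The work until the next connection or the end of the stage is therefore $O(\Delta s^3)$. The first step of a stage costs $O(\Delta)$. Since there are finitely many contacts, every stage ends.

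Apply (6.1) with

$$\Gamma((i,j),f)=1\{j\in T(z),\ i\notin T(z)\}\,(M(z)+M(i))^3.$$

Given the rooted tree of $z$, Remark 4.2 and (5.4) bound the conditional expectation of $M(i)^3$ by $O(K^6)$ for $i\notin T(z)$. Since $|\zeta_i-\zeta_j|\le1$, the integrand of (6.1) is at most

$$4H\,\mathbb E\big[M(z)\big(M(z)^3+O(K^6)\big)\big]=O(HK^8).$$

Each stage thus takes $O(\Delta(1+HQK^8))$ expected operations. Initialization takes $O(m)$. □

**Remark 8.3** The bound holds for each stage separately. Opening one more destination in a solved network therefore takes an expected time independent of $m$ and $n$, provided that the enlarged problem satisfies the same hypotheses. □

## 9. A Lower Bound Example

We show that a radius of order $K$ can be necessary.

Take a tree network with the destination $o$ at level $0$. Each destination at a level below $r$ has 1000 child sources. Each of these has supply 1 and one child destination at the next level. Let $\xi_j$ be uniform on $[0,1000]$, with $q_j^-=1000$ and $q_j^+=0$. Then $\psi_j(y)=1000-y$ on $[0,1000]$.

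Let the costs be exponential with mean $\sigma\le1/2$, and let the shifts have density $e^{-|s|}/2$. Assumption 2.1 holds with $A=L=1$, $Q=1000$, $R=e$ and $H=1001/\sigma$. Hence $K$ and $HQ$ are of order $1/\sigma$.

We compare this problem with the extension in which each destination at level $r$ has an additional source of its own, with supply 1000 and cost 1.

**Theorem 9.1** If $r<38/\sigma$, then with probability at least $0.99$ the two problems deliver different totals to $o$.

**Proof** Call a destination *good* if $|b_j|\le10$ and both arcs of its parent source, if it has one, cost at most $10\sigma$. It fails to be good with probability at most $3e^{-10}<0.001$. Call it *strong* if it is good and either lies at level $r$ or has at least 900 strong child destinations.

Suppose that each child is strong with probability at least $0.99$. These events are independent, so the number of children that are not strong has mean and variance at most 10. By Chebyshev's inequality it exceeds 100 with probability less than $0.002$. By induction, $o$ is strong with probability at least $0.99$.

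Let $v$ and $\bar v$ be the prices of the original problem and of the extension. We claim that a strong destination $j$ at level $r-s$ has

$$v_j\ge880-10\sigma s,\qquad \bar v_j\le120+10\sigma s.$$

For $s=0$, we have $w_j\le1$ and $v_j\ge989$. If $\bar v_j>120$, the additional source has a positive price and ships all its supply. This gives $\bar v_j\le10$, a contradiction.

Let $s\ge1$, and let $i$ be the source between $j$ and a strong child $j'$. If the first inequality fails, induction gives $v_i\ge v_{j'}-10\sigma>v_j$, so $x_{ij}=0$. Then $w_j\le101$ and $v_j\ge889$, a contradiction.

If the second inequality fails, then $\bar v_i\ge\bar v_j-10\sigma>\max(0,\bar v_{j'})$, so $\bar x_{ij}=1$. Then $\bar w_j\ge900$ and $\bar v_j\le110$, again a contradiction.

For $r<38/\sigma$ the claim gives $v_o>\bar v_o$, and hence $w_o<\bar w_o$. □

For this family, Theorem 7.2 settles $o$ with probability $0.99$ at radius $O(\sigma^{-1}\log\sigma^{-1})$. That radius is therefore optimal up to the logarithm. The example also shows that no radius works uniformly as the perturbation of the costs vanishes. We do not know whether the perturbation of the mean demands, Assumption 2.1(c), can be removed.
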